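# Dataset-Optimal Monte Carlo Search for Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest neighbor search can save time by examining few points or by reading few coordinates. We show that both savings can be obtained at once, to the full extent that the dataset allows. Let $X$ be any set of $n$ points in $\ell_p^d$, $1\le p\le2$. Suppose that some algorithm, with unlimited space and computation, finds $c$-approximate nearest neighbors in $X$ by reading $Q$ coordinates of the query. For fixed $c\ge1$ and $\epsilon>0$, we construct a polynomial-size index that finds $(c+\epsilon)$-approximate nearest neighbors in total time $O(Q\log^2 n\log\log n)$. We also characterize $Q$ by a geometric parameter of the dataset, its star number $s$. The best previous query time valid for all datasets was $\tilde O(\min(n,d))$. With a larger constant approximation factor, we obtain query time $\tilde O(sn^\kappa)$ from an index of size $\tilde O(n^{1+\kappa}+sn)$, for any $\kappa>0$.

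## I. Introduction

Monte Carlo sampling replaces a long sum by an average of a few of its terms. Bagaria, Baharav, Kamath and Tse [1] made this the basis of a nearest neighbor algorithm. A distance such as $\|q-x\|_1=\sum_j|q_j-x_j|$ is a sum over $d$ coordinates, so each data point gives a *Monte Carlo box*, and a bandit algorithm decides how often to sample each box. On well-behaved data the cost per point becomes polylogarithmic, but all $n$ points are still visited.

Two of the questions left open in [1] are the following.

1. Can the savings in $d$ from sampling be combined with the savings in $n$ that classical indices provide?
2. What lower bound does a given dataset impose on algorithms that may read coordinates in any way they like?

We answer both for approximate search with an index. An index is needed for the first question, since without one every point must be inspected.

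Let $Q_c(X)$ be the smallest number of query coordinates that an algorithm can read and still find a $c$-approximate nearest neighbor in $X$. The algorithm may be tailored to $X$, and all its computation is free. No data structure can be faster than $Q_c(X)$. Our main result is that one algorithm, `Star-NN`, nearly attains this bound on every dataset. For fixed $c$ and $\epsilon$, it returns a $(c+\epsilon)$-approximate nearest neighbor in time

$$O\big(Q_c(X)\log^2n\log\log n\big).$$

The upper and lower bounds meet at the *star number* $s_c(X)$. Informally, this is the number of disjoint sets of coordinates in which a query can hide the identity of its nearest neighbor. The table compares the bounds for fixed $c,\epsilon,\kappa$, with $\tilde O$ hiding logarithmic factors.

| | Approximation | Index size | Query time |
|---|---|---|---|
| Indyk and Motwani [4] | $1+\epsilon$ | polynomial | $\tilde O(d)$ |
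| Herold et al. [6] | $1+\epsilon$ | $\tilde O(n)$ | $\tilde O(n)$ |
| Theorem 1 (lower bound) | $c-\epsilon$ | unlimited | $\Omega(s_c)$ |
| Theorem 2 | $c+\epsilon$ | polynomial | $\tilde O(s_c)$ |
| Theorem 3 | $O(1)$ | $\tilde O(n^{1+\kappa}+s_cn)$ | $\tilde O(s_cn^\kappa)$ |

There are three obstacles. Distances cannot be estimated in general, because one unread coordinate may dominate all of them. The coordinates worth sampling depend on the unknown query. Finally, the algorithm attaining $Q_c(X)$ may be a decision tree of exponential size.

We address these by maintaining a random *synthetic query*. The star number guarantees a cheap sampling distribution for the synthetic query, and we sample the real query from that distribution. The samples either show that the synthetic query's answer also serves the real query, or reveal a direction in which the two differ. The second outcome can occur only a constant number of times. All the synthetic queries that can arise can therefore be prepared in advance.

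### A. Related work on nearest neighbors

LeJeune, Baraniuk and Heckel [2] proved a lower bound for algorithms that sample coordinates uniformly. Mason, Tripathy and Nowak [3] combined noisy distance estimates with cover trees for data of low intrinsic dimension. The polynomial-size indices of [4], [5] have query time polylogarithmic in $n$ but at least linear in $d$.

The closest work is that of Herold, Nanongkai, Spoerhase, Varma and Wu [6]. Using a single importance sampling distribution for the whole dataset, they obtain query time $\tilde O(n)$ in $\ell_1$ and $\ell_2$, and they show that some datasets require $\Omega(n)$. White and Zhang [7] study the corresponding worst-case problem in $\ell_\infty$.

For binary data, counting coordinate reads is a form of agnostic active learning. There, Price and Zhou [8] come within a logarithmic factor of the optimal number of reads when the approximation factor is a large constant. Their comparison loses constant factors in accuracy, and their running time is polynomial in $n$ and $d$. Our bound is on the running time itself, holds for real data, and loses only an arbitrarily small $\epsilon$ in accuracy.

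### B. Origins of the techniques

Our parameter is a metric version of the star number of Hanneke and Yang [9] and of block sensitivity [10]. Correcting a synthetic object until it passes a family of tests is the idea behind [11], [12], and we smooth the correction as in [13]. Lemma 2 combines the estimator of [14] with the lookup tables of [4], [5]. Lemma 3 uses pairwise importance sampling as in [6] and a tournament as in [15]. The search across scales is a variant of the ring separators of [4]. Section IV uses the median-centered Mazur map of Kush, Nikolov and Tang [16] together with random hyperplanes [17].

### C. Outline

Section II defines the star number, proves the lower bound, and constructs sampling weights. Section III presents `Star-NN` and the main theorem. Section IV gives the smaller index. Section V discusses limitations and Section VI concludes. The longer proofs are in Appendices A–E.

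## II. The star number of a dataset

### A. Background

Fix $p\in[1,2]$ and a set $X\subset\mathbb R^d$ of $n\ge4$ distinct points. As in [1], we use the separable distance

$$\rho(u,v)=\sum_{j=1}^d|u_j-v_j|^p,\qquad \rho(u,X)=\min_{x\in X}\rho(u,x).$$

A point $x\in X$ is *$c$-approximate* for $q$ if $\rho(q,x)\le c\rho(q,X)$. This is a factor $c^{1/p}$ in the $\ell_p$ norm. A subscript $B\subseteq[d]$ restricts a vector, distance or inner product to the coordinates in $B$. For weights $m\in\mathbb R_{\ge0}^d$ we write $m(B)=\sum_{j\in B}m_j$.

Reading a coordinate, drawing a random number, doing real arithmetic, evaluating $|a|^p$ or a square root, and looking up a table entry each cost one unit. So does rounding to an integer. Integers and addresses have length logarithmic in $nd$ and the index size. Success probabilities refer to any fixed query $q\in\mathbb R^d$.

Formally, $Q_c(X)$ is the least $Q$ for which some randomized algorithm reads at most $Q$ coordinates and, for every $q$, returns a $c$-approximate point with probability at least $2/3$. Clearly $Q_c(X)\ge1$.

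By Schoenberg's theorem [18], there is a map $\phi$ from $\mathbb R$ to a Hilbert space $\mathcal H$ with $\phi(0)=0$ and $\|\phi(a)-\phi(b)\|^2=|a-b|^p$. Put $\Phi(u)=(\phi(u_j))_j\in\mathcal H^d$. Then $\rho(u,v)=\|\Phi(u)-\Phi(v)\|^2$, so $D=\sqrt\rho$ is a metric.

### B. A dataset-dependent lower bound

**Definition.** For $c\ge1$, a *$c$-star* of size $s$ consists of a center $z\in\mathbb R^d$ and queries $q_1,\dots,q_s$ that differ from $z$ on pairwise disjoint sets $B_1,\dots,B_s$ and satisfy

$$\rho(z,X)+\rho(z,q_l)>c\,\rho(q_l,X)\qquad\text{for all }l.\tag{1}$$

The *star number* $s_c(X)$ is the largest size of a $c$-star, or $1$ if there is none.

The star number is at most $d$ and is nonincreasing in $c$. It is unchanged by translating or scaling $X$. The standard basis of $\mathbb R^n$ has a star of size $n$ centered at the origin.

**Theorem 1 (Lower bound).** For every $X$, $c\ge1$ and $\epsilon>0$,

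$$Q_c(X)\ \ge\ \tfrac23\,s_{c+\epsilon}(X)-(1+c/\epsilon)^2.$$

*Proof.* Take a $(c+\epsilon)$-star of size $s$, and let $t=\epsilon/(c+\epsilon)$. Fix $x\in X$. All but at most $t^{-2}$ indices $l$ satisfy $\rho_{B_l}(z,x)\le t^2\rho(z,x)$. For these, Cauchy–Schwarz and (1) give

$$\begin{aligned}\rho(q_l,x)&\ge\rho(z,q_l)+\rho(z,x)-2\sqrt{\rho(z,q_l)\rho_{B_l}(z,x)}\\&\ge(1-t)\big(\rho(z,q_l)+\rho(z,x)\big)>c\rho(q_l,X).\end{aligned}$$

So any one answer is correct for at most $t^{-2}$ of the $q_l$.

Fix the random seed of an algorithm and run it on $z$. It touches at most $Q$ of the sets $B_l$, and it gives the same answer on every $q_l$ whose set is untouched. It is therefore correct on at most $Q+t^{-2}$ of the queries. Averaging over the seed gives $Q+t^{-2}\ge2s/3$. ∎

The next proposition, proved in Appendix A, gives a sense of scale.

**Proposition 1 (Examples).**

(a) Let $\Lambda=\max_{y\in X}\sum_j\max_{x\in X\setminus\{y\}}|x_j-y_j|^p/\rho(x,y)$. For $c>1$ we have $s_c(X)\le20\Lambda/(1-1/c)^2$. Moreover:

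- $\Lambda\le n$ always;
- $\Lambda\le\sigma$ if $\|x-y\|_\infty^p\le\sigma\rho(x,y)/d$ for all $x,y\in X$;
- $\Lambda\le K(r+1)^p$ if $X$ lies in a union of $K$ subspaces of dimension $r$.

(b) Let $p=1$ and $X=\{(g_i/n,\,e_i):i\in[n]\}\subset\mathbb R^{2n}$, where the $g_i$ are the rows of a Hadamard matrix. Then $s_c(X)\ge n$ for $c<3$, while $s_c(X)=O(1)$ for each fixed $c>3$.

On the dataset in (b), our theorems show that the optimal query time falls from linear to polylogarithmic at $c=3$.

### C. Sampling weights

From now on $c>1$ unless stated otherwise, and $s=s_c(X)$. Define

$$\gamma=c+\max_{t\in\mathbb R}\big(|t|^p-c|1-t|^p\big).$$

Taking $t=1$ gives $\gamma\ge c+1$. Squaring $|t|^{p/2}\le|1-t|^{p/2}+1$ gives $\gamma\le c+c/(c-1)$.

If $u$ agrees with $z$ outside $B$, then scaling each coordinate shows that

$$\rho(z,u)-c\rho(u,x)\ \le\ \gamma\rho_B(z,x)-c\rho(z,x).\tag{2}$$

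Equality holds when $u_B=z_B+t(x-z)_B$ for the maximizing $t$.

The following lemma says that, in the absence of large stars, one light weight vector captures enough of the distance from $z$ to every data point.

**Lemma 1.** For every $z\in\mathbb R^d$ and $\eta\in(0,1]$ there is $m\ge0$ with $\|m\|_1\le6s/\eta^2$ such that, for all $x\in X$,

$$\sum_j\big(|z_j-x_j|^p-m_j\rho(z,x)\big)^+\ \le\ \frac{c\rho(z,x)-\rho(z,X)}{\gamma}+\eta\rho(z,x).\tag{3}$$

*Proof.* The case $x=z$ is trivial. For $x\ne z$, define

$$\pi_x(j)=\frac{|z_j-x_j|^p}{\rho(z,x)},\qquad\theta_x=\frac1\gamma\Big(c-\frac{\rho(z,X)}{\rho(z,x)}\Big)>0.$$

If $\pi_x(B)>\theta_x$, the equality case of (2) gives a query that differs from $z$ only in $B$ and satisfies (1). So in any family of disjoint sets, at most $s$ have this property for some $x$.

Let $N=\lceil2s/\eta\rceil$ and $K=2N/\eta\le6s/\eta^2$. Given a distribution $\mu$ on $X\setminus\{z\}$, put $m=K\,\mathbb E_\mu\pi_x$ and $A_x=\{j:\pi_x(j)>m_j\}$. By Markov's inequality, $\mathbb P_\mu(j\in A_x)\le1/K$ for every $j$.

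Draw $x_1,\dots,x_N$ independently from $\mu$, and let $B_l=A_{x_l}\setminus\bigcup_{k\ne l}A_{x_k}$. These sets are disjoint, so $\sum_l(\pi_{x_l}(B_l)-\theta_{x_l})\le s$. By independence, $\mathbb E\,\pi_{x_l}(A_{x_l}\setminus B_l)\le N/K$. Hence

$$\mathbb E_\mu\Big[\sum_j(\pi_x(j)-m_j)^+-\theta_x\Big]\le\mathbb E_\mu[\pi_x(A_x)-\theta_x]\le\frac sN+\frac NK\le\eta.$$

The left side is convex in $m$ and linear in $\mu$. The minimax theorem on $\{m\ge0:\|m\|_1\le K\}$ gives one $m$ that works for all $x$. ∎

The lightest solution of (3) is found by a linear program. None of our algorithms needs to know $s$.

## III. The `Star-NN` algorithm

### A. Monte Carlo boxes

We use three boxes, all analyzed in Appendix B. The first estimates $n+2$ inner products at once. Its output is short enough to serve as a table address, so the estimates never have to be computed at query time.

**Lemma 2 (Inner product box).** Let $\Sigma\subset\mathbb R$ be finite, let $m\ge0$ have $\|m\|_1=M$, and let $\beta,\zeta\in(0,1/2]$. Fix at most $n+2$ vectors $a\in\mathcal H^d$ with $\|a\|\le1$ and $\|a_j\|^2\le m_j$ for all $j$. For some $k=O(\beta^{-2}\log(n/\zeta))$, there is a random encoding of queries into $O(k/\zeta)$ bits with the following property. For each $q\in\Sigma^d$ with $\rho(q,0)\le1$, with probability at least $1-\zeta$, a decoder recovers every $\langle\Phi(q),a\rangle$ to within $\beta$. The encoder takes time $O(k(M+1/\zeta))$ and space $O(k(M+1)|\Sigma|)$.

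**Lemma 3 (Selection box).** There is an index of size $O(n^2d)$ with the following property. Given $q$, a list of $L$ data points, and $\xi,\delta\in(0,1/2]$, it returns a listed point whose distance to $q$ is at most $1+\xi$ times the smallest on the list. It succeeds with probability at least $1-\delta$ and takes time $O(L^2\xi^{-2}\log(L/\delta))$.

The third box estimates a distance. It may underestimate badly, but only for a point that is already an acceptable answer.

**Lemma 4 (Distance box).** Let $y\in X$, $\xi,\delta\in(0,1/2]$, $t_0=(\xi/8c)^2$ and $r=\rho(q,y)$. In time and space $s(\gamma/\xi)^{O(1)}\log(1/\delta)$, one can compute $\hat r$ such that, with probability at least $1-\delta$:

- $\hat r\le8r$;
- if $c\rho(q,X)<(1-\xi)r$, then also $\hat r\ge t_0r/2$.

### B. Searching at one scale

Suppose we have $y\in X$ and $R>0$ with $\rho(q,y)\le R$. Translate and scale so that $y=0$ and $R=1$. The nearest neighbor of $q$ then lies in $X_0=\{x\in X:\rho(x,0)\le4\}$. For $\eta\in(0,1/4]$, set

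$$W=4/\eta,\qquad T=\lceil64/\eta^5\rceil,\qquad\tau=\frac{\eta^2}{1152\,W^2\ln n}.$$

Let $\Sigma$ be the set of multiples of $(\eta^2/d)^{1/p}$ in $[-1,1]$. Each coordinate of $q$ is rounded toward zero into $\Sigma$ when it is read. This moves $q$ by at most $\eta$ in the metric $D$, and we write $q$ for the rounded query.

The state of the search is a vector $w\in\mathcal H^d$. For each $j$, let $\nu_j$ be a law for $Z_j$ on $\Sigma$ that maximizes

$$\langle\mathbb E\phi(Z_j),w_j\rangle-\mathbb E|Z_j|^p-\frac\eta2\|\mathbb E\phi(Z_j)\|^2.\tag{4}$$

This is a convex quadratic program. Write $h_j=\mathbb E_{\nu_j}\phi(Z_j)$.

---

**Algorithm 1: `Refine`**

Start from $w=0$ and repeat at most $T$ times.

1. Let $I=\{j:\|w_j\|^2>\tau\}$ and $U=[d]\setminus I$. Read $q_I$. Let $\bar q$ be $q$ with these coordinates rounded toward zero to multiples of $(\eta^2/|I|)^{1/p}$.

2. Define the synthetic query $Z$ by $Z_I=\bar q_I$ and independent $Z_j\sim\nu_j$ for $j\in U$. Let $\hat x$ minimize $\mathbb E\rho(Z,x)$ over $x\in X$.

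3. Let $m^0\ge0$ minimize $\|m^0\|_1$ subject to
$$\sum_j\big(\gamma\,\mathbb E|Z_j-x_j|^p-m^0_j\big)^+\le c\,\mathbb E\rho(Z,x)-\mathbb E\rho(Z,\hat x)+2\eta\quad\text{for all }x\in X_0.\tag{5}$$
Put $m_j=m_j^0/\eta+(\|w_j\|^2+|\hat x_j|^p)/\eta^2$ and $V_x=\{j\in U:|x_j|^p\le m_j\}$.

4. Form the following *tests* $a$, each with a threshold $\beta_a$:
   - $a=\Phi(x)_{V_x}/2$ for each $x\in X_0$, with $\beta_a=\eta$;
   - $a=-\Phi(\hat x)_U/\max(1,\|\Phi(\hat x)\|)$, with $\beta_a=\eta$;
   - $a=-w_U/W$, with $\beta_a=\eta/W$.

5. Run the inner product box with weights $m$, accuracy $\eta/W$ and failure probability $1/(2T)$. If the estimate for some test $a$ is at least $\langle h,a\rangle+2\beta_a$, choose one such test and set $w\leftarrow w+\eta\beta_aa$. Otherwise return $\hat x$.

Return $y$ if the rounds run out, if $\|w\|>W$, or if the coordinates read contradict $\rho(q,0)\le1$.

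---

Steps 2–4 and the decision in step 5 are precomputed for every possible history. At query time the algorithm only reads $q_I$, runs the encoder, and follows two table pointers per round.

**Proposition 2.** Let $\xi\in(0,1/2]$, and take $\eta$ to be a sufficiently small constant multiple of $\xi/c$. If $\rho(q,y)\le R$, then with probability at least $1/2$, `Refine` returns $\hat x$ with

$$\rho(q,\hat x)\le c\rho(q,X)+\xi R.$$

It takes time $s(\gamma/\xi)^{O(1)}\log n$ and space $sd\,n^{(\gamma/\xi)^{O(1)}}$.

The proof is in Appendix C. Every update raises a bounded potential, so the procedure stops. When it does, the tests show that $q$ resembles $Z$ on $V_x$, where $x$ is the true nearest neighbor. The remaining unread coordinates carry little weight, and (5) shows that no values placed there can spoil the answer.

### C. Searching across scales

Let `Step`$(y,\xi)$ be the following procedure. It estimates $\rho(q,y)$ with the distance box and runs several copies of `Refine` at the resulting scale. It then applies the selection box to their outputs together with $y$. Appendix D gives the parameters.

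The *pivot* of a nonempty set $S\subseteq X$ is the center of a smallest $D$-ball that is centered in $S$ and contains more than half of $S$.

---

**Algorithm 2: `Star-NN`**

1. Set $S_0=X$.
2. For $i=0,\dots,\lfloor\log_2n\rfloor$:
   - let $y_i$ be the pivot of $S_i$, and let $y_i'=$ `Step`$(y_i,10^{-4})$;
   - let $S_{i+1}=\{x\in X:D(x,y_i')\le D(y_i,y_i')/10\}$.
3. Apply the selection box with $\xi=1/2$ to the pivots, obtaining $y$.
4. Return `Step`$(y,\epsilon/(10^5c))$.

---

The sets $S_i$ are never formed at query time. The next pivot depends only on $(y_i,y_i')$ and is read from a table.

**Theorem 2 (Main Theorem).** Let $c\ge1$ and $\epsilon\in(0,1]$. For every dataset $X$, `Star-NN` run with $c+\epsilon/2$ in place of $c$ returns a $(c+\epsilon)$-approximate nearest neighbor with probability at least $2/3$, in time

$$s_c(X)\,(2c/\epsilon)^{O(1)}\log^2n\,\log\log n.$$

Its index has size $d\,n^{(2c/\epsilon)^{O(1)}}$. Building it takes at most that many linear and convex quadratic programs, each of size $\mathrm{poly}(n,d,c/\epsilon)$, and polynomial work per table entry.

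The proof is in Appendix D. Until some pivot is $O(c)$-approximate, the sets $S_i$ are nested and halve in size. Step 3 therefore finds an $O(c)$-approximate point, and step 4 improves the factor to $c+\epsilon$.

**Corollary 1 (Optimality on every dataset).** For every $X$, $c\ge1$ and $\epsilon\in(0,1]$, an index of size $d\,n^{(2c/\epsilon)^{O(1)}}$ answers $(c+\epsilon)$-approximate queries with probability at least $2/3$ in time

$$Q_c(X)\,(2c/\epsilon)^{O(1)}\log^2n\,\log\log n.$$

*Proof.* Apply Theorem 2 with parameters $c+\epsilon/2$ and $\epsilon/2$, and bound $s_{c+\epsilon/2}(X)$ by Theorem 1. ∎

The output is the exact nearest neighbor whenever every other point is more than $c+\epsilon$ times as far away.

## IV. A smaller index

The index of Theorem 2 is polynomial, but of high degree. The classical remedy is hashing, which gives a constant approximation in time $\tilde O(dn^\kappa)$ and space $\tilde O(n^{1+\kappa}+dn)$ [4]. In this regime too, the star number can replace the dimension.

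**Theorem 3 (Small index).** Let $c\ge2$, $\kappa\in(0,1]$ and $s=s_c(X)$. In expected polynomial time one can build an index of size $c^{O(1)}n(n^\kappa+s)\log^2n$ that returns an $O(c^3/\kappa^2)$-approximate nearest neighbor with probability at least $2/3$, in time $c^{O(1)}s\,n^\kappa\log^2n$.

The index is a forest of random partition trees. Each node applies Lemma 1 at the coordinate-wise median of its points, samples coordinates from the resulting weights, and splits by a random hyperplane. The median makes the split balanced. The weights make it unlikely to separate a query from its nearest neighbor. Appendix E has the proof.

## V. Discussions

### A. Scope of the optimality

Our bounds are specific to the dataset and worst-case over queries. They compare factor $c+\epsilon$ with the optimum at factor $c$. They do not settle the complexity of exact search without an index, which is the setting of the algorithm in [1].

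We have not optimized the exponents and report no experiments. Theorem 2 determines what query time is achievable, while the forest of Theorem 3 is closer to something one could implement.

### B. Extensions

It remains open whether factor $c+\epsilon$ is possible with near-linear space and time $\tilde O(s_c+n^\kappa)$ for some $\kappa<1$. The case $p>2$ would need a substitute for the embedding $\Phi$. Extending the characterization to $k$ neighbors would require stars in which one set of coordinates affects several points at once.

## VI. Conclusion

In $\ell_p$ with $1\le p\le2$, the time needed for approximate nearest neighbor search in a given dataset is governed by its star number. Every algorithm must read about that many coordinates. With a polynomial-size index, adaptive sampling completes the whole search in that much time, up to logarithmic factors and an arbitrarily small loss in accuracy.

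## Appendix A. Proof of Proposition 1

Consider a $c$-star with $c>1$, and let $x_l$ be a nearest neighbor of $q_l$. By (1) and (2), $\gamma\rho_{B_l}(z,x_l)>c\rho(z,x_l)-\rho(z,X)$. Hence

$$\rho_{B_l}(z,x_l)>\alpha\rho(z,x_l),\qquad\alpha=\frac{c-1}\gamma\ge(1-1/c)^2.\tag{6}$$

**(a)** Let $y$ be a nearest neighbor of $z$. All but $4/\alpha$ indices satisfy $\rho_{B_l}(z,y)\le\frac\alpha4\rho(z,y)\le\frac\alpha4\rho(z,x_l)$. For these, the triangle inequality for $D$ gives

$$\rho_{B_l}(y,x_l)>\tfrac\alpha4\rho(z,x_l)\ge\tfrac\alpha{16}\rho(y,x_l).$$

Each such $B_l$ contributes more than $\alpha/16$ to the sum defining $\Lambda$. Since $\Lambda\ge1$, we get $s\le20\Lambda/\alpha$.

Bounding the maximum over $x$ by a sum gives $\Lambda\le n$. The bound $\Lambda\le\sigma$ is immediate.

In the last case, the differences $x-y$ lie in $K$ subspaces of dimension at most $r+1$. By Auerbach's lemma, each has a basis of $\ell_p$-unit vectors $b_i$ in which the coefficients of any $v$ are at most $\|v\|_p$ in absolute value. Each subspace thus contributes at most $\sum_j(\sum_i|b_{ij}|)^p\le(r+1)^p$.

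**(b)** For $c<3$, take $z=0$ and $q_l=(0,e_l)$.

For $c>3$ we have $\gamma=c+1$ and $\alpha>1/2$. By (6), a data point serves as $x_l$ for at most one $l$. Fix $t\in(0,1)$ with $1/(2-t)+4t\le\alpha$.

Write $z=(u,v)$, and let $\bar u$ be $u$ clipped to $[-1/n,1/n]$. Then $\|u-g_i/n\|_1\ge1-\langle\bar u,g_i\rangle$ and $\sum_i\langle\bar u,g_i\rangle^2\le1$. Also $\|v-e_i\|_1\ge1+\|v\|_1-2|v_i|\ge1$ for all but one $i$. So all but $t^{-2}+1$ data points satisfy $\rho(z,x)\ge2-t$, and these satisfy $\|z\|_1+1\le4\rho(z,x)$.

All but $1/t$ of the sets $B_l$ satisfy $\rho_{B_l}(z,0)+|B_l\cap[n]|/n\le t(\|z\|_1+1)$. If neither $x_l$ nor $B_l$ is exceptional, then

$$\rho_{B_l}(z,x_l)\le1+4t\rho(z,x_l)\le\alpha\rho(z,x_l),$$

contradicting (6). Thus $s\le t^{-2}+t^{-1}+1$. ∎

## Appendix B. Proofs for the Monte Carlo boxes

We use the median of means: $O(v\beta^{-2}\log(1/\delta))$ independent samples with second moment at most $v$ determine their mean to within $\beta$, with probability at least $1-\delta$.

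**Proof of Lemma 2.** If $M=0$, every $a$ is zero. Otherwise let $N=\lceil M\rceil$, and draw $J_1,\dots,J_N$ independently with probabilities $P_j=m_j/M$. Let $g_1,\dots,g_N$ be independent standard Gaussians in the finite-dimensional span of $\phi(\Sigma)$ and all the $a_j$. Define

$$\sigma(u)=\sum_{i=1}^N\frac{\langle g_i,u_{J_i}\rangle}{\sqrt{NP_{J_i}}}.$$

For $u=\Phi(q)$ we have $\mathbb E\,\sigma(u)\sigma(a)=\langle u,a\rangle$, and both $\mathbb E\sigma(u)^2$ and $\mathbb E\sigma(a)^2$ are at most $1$. Given the indices, the two variables are jointly Gaussian. Therefore

$$\mathbb E\,\sigma(u)^2\sigma(a)^2\le3\Big(\|u\|^2\|a\|^2+\sum_{j:P_j>0}\frac{\|u_j\|^2\|a_j\|^2}{NP_j}\Big)\le6.$$

Round $\sigma(u)$ without bias to a neighboring integer $Y$. Then $\mathbb E\,Y\sigma(a)=\langle u,a\rangle$, $\mathbb E(Y\sigma(a))^2\le14$ and $\mathbb E|Y|\le2$.

Take $k$ independent copies. The decoder knows each $\sigma(a)$, so the median of means recovers all the inner products with probability at least $1-\zeta/2$. By Markov's inequality, $\sum|Y|\le4k/\zeta$ with probability at least $1-\zeta/2$. In that case we write the integers in signed unary, and otherwise we output a fixed string. The encoder stores $\langle g_i,\phi(b)\rangle$ for each $b\in\Sigma$. ∎

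**Proof of Lemma 3.** For each pair $x\ne x'$, store a constant-time sampler for $P_j=|x_j-x'_j|^p/\rho(x,x')$. The variable

$$Y=\big(|q_J-x_J|^p-|q_J-x'_J|^p\big)/P_J$$

has mean $\rho(q,x)-\rho(q,x')$. Put $r=\rho(q,x)+\rho(q,x')$. Factoring the difference of squares and using the triangle inequality for $|\cdot|^{p/2}$ gives $\mathbb EY^2\le2\rho(x,x')r\le4r^2$.

Estimate every pairwise difference on the list to within $\xi r/8$, and let its sign decide a winner. A winner's distance is at most $(1+\xi/8)/(1-\xi/8)\le\sqrt{1+\xi}$ times the loser's. Return a point with the most wins. Such a point beats every other point either directly or through one intermediate. ∎

**Proof of Lemma 4.** Apply Lemma 1 at $z=y$ with $\eta=\xi/(16\gamma)$, and let $M=\|m\|_1$. Average $N=\lceil32M/(\eta t_0)\rceil$ samples of $M|q_J-y_J|^p/m_J$, where $\mathbb P(J=j)=m_j/M$. If $M=0$, use the value $0$. The average has mean at most $r$, so it is at most $8r$ with probability at least $7/8$.

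Suppose $c\rho(q,x)<(1-\xi)r$, where $x$ is a nearest neighbor of $q$. Then $\rho(y,x)\le4r$. Let $B=\{j:|q_j-y_j|^p>m_jr/\eta\}$, so that $m(B)\le\eta$. Let $u$ equal $q$ on $B$ and $y$ elsewhere, and write $\rho(u,q)=tr$. By (2) and (3),

$$(1-t)r=\rho(y,u)\le c\rho(u,x)+2\gamma\eta\rho(y,x)\le c\rho(u,x)+\xi r/2.$$

The triangle inequality gives $\rho(u,x)\le\rho(q,x)+3\sqrt t\,r$. Hence $\xi/2\le4c\sqrt t$, that is, $t\ge t_0$.

The contribution to one sample from outside $B$ lies in $[0,Mr/\eta]$ and has mean $tr$. By Chebyshev's inequality, the average is at least $tr/2$ with probability at least $7/8$. Let $\hat r$ be the median of $O(\log(1/\delta))$ such averages. All indices are drawn during preprocessing. ∎

## Appendix C. Proof of Proposition 2

### 1. Properties of the synthetic query

Let $\Psi(w)$ be the sum over $j$ of the maxima in (4). Then $\Psi(0)=0$. By first-order optimality, replacing the $\nu_j$ by laws with mean vector $h'$ lowers the total objective by at least $\frac\eta2\|h'-h\|^2$. Maximizing over $h'$ gives

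$$\Psi(w+v)\le\Psi(w)+\langle h,v\rangle+\frac{\|v\|^2}{2\eta}.\tag{7}$$

Every $b$ in the support of $\nu_j$ maximizes $\langle\phi(b),w_j-\eta h_j\rangle-\|\phi(b)\|^2$ over $\Sigma$, and $b=0$ gives the value $0$. So $\|\phi(b)\|\le\|w_j\|+\eta\|h_j\|$. Since $\|h_j\|$ is at most the largest such $\|\phi(b)\|$, we obtain

$$\|\phi(Z_j)\|\le2\|w_j\|\qquad\text{for }j\in U.\tag{8}$$

In particular, $\|\Phi(Z)\|\le1+2W\le3W$. Comparing $\hat x$ with the data point $0$ gives

$$\|\Phi(\hat x)\|\le2\|\mathbb E\Phi(Z)\|\le6W.\tag{9}$$

Finally, compare $\nu_j$ in (4) with the point mass at $q_j$. With $e=(\Phi(q)-h)_U$, this gives, for every $S\subseteq U$,

$$\mathbb E\rho_S(Z,0)\le\rho_S(q,0)+\eta/2-\langle e,w\rangle_S.\tag{10}$$

### 2. The weights are light

For a unit vector $v$, consider $\langle\Phi(Z)-\mathbb E\Phi(Z),v\rangle$. It is a sum of independent centered terms. By (8), the $j$-th term lies in an interval of length $4\sqrt\tau\|v_j\|$. By Hoeffding's lemma, the sum is sub-Gaussian with variance proxy $4\tau$.

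Let $\Xi$ be the maximum of $0$ and these variables over $v=\Phi(x)/\|\Phi(x)\|$, $x\in X\setminus\{0\}$. Then $\mathbb E\,\Xi\le\sqrt{8\tau\ln n}=\eta/(12W)$.

For every $x$ we have the identity

$$\rho(Z,x)=\mathbb E\rho(Z,x)+\rho(Z,0)-\mathbb E\rho(Z,0)-2\langle\Phi(Z)-\mathbb E\Phi(Z),\Phi(x)\rangle.$$

A nearest neighbor $x$ of $Z$ has $\|\Phi(x)\|\le6W$. Therefore

$$\mathbb E\rho(Z,X)\ge\mathbb E\rho(Z,\hat x)-12W\,\mathbb E\,\Xi\ge\mathbb E\rho(Z,\hat x)-\eta.\tag{11}$$

For each of the finitely many values $z$ of $Z$, let $m^z$ be given by Lemma 1 with accuracy $\eta/(16\gamma W^2)$. For $x\in X_0$ we have $\rho(z,x)\le16W^2$, so (3) gives

$$\sum_j\big(\gamma|z_j-x_j|^p-16\gamma W^2m^z_j\big)^+\le c\rho(z,x)-\rho(z,X)+\eta.$$

By Jensen's inequality and (11), the vector $16\gamma W^2\,\mathbb E\,m^Z$ is feasible for (5). Together with (9), this yields

$$\|m\|_1\le s(\gamma/\eta)^{O(1)}.\tag{12}$$

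### 3. The procedure stops

Every test satisfies the hypotheses of Lemma 2. Each history has its own independent box, so with probability at least $1/2$ all the estimates used are accurate. Assume this event.

Define the potential $G(w)=\langle\Phi(q),w\rangle-\Psi(w)$. We have $G(0)=0$. Using the point masses at the $q_j$ in (4) shows that $G(w)\le1+\eta/2<2$ for all $w$.

A test that triggers an update has $\langle\Phi(q)-h,a\rangle\ge\beta_a$. By (7), the update raises $G$ by at least $\eta\beta_a^2/2$.

So there are at most $4/\eta^3$ updates of the first two kinds, each of length at most $\eta^2$. An update of the third kind shrinks $w_U$. It follows that $\|w\|\le W$ throughout. Every update gains at least $\eta^5/32$, so there are fewer than $T$ updates in all, and the procedure returns from step 5.

### 4. The answer is correct

In the last round, $\langle e,a\rangle\le3\beta_a$ for every test. The third kind of test gives $-\langle e,w\rangle\le3\eta$. Then (10) with $S=U$ gives $\mathbb E\rho(Z,0)\le2$. Hence $\|e\|\le3$, and $\|\Phi(\hat x)\|\le3$ by (9).

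Fix $x\in X_0$, and put $V=V_x$ and $B=U\setminus V$. Since $m(B)\le\rho(x,0)\le4$, the definition of $m$ and (8) give

$$m^0(B)\le4\eta,\quad\|w_B\|\le2\eta,\quad\|\Phi(\hat x)_B\|\le2\eta,\quad\|\Phi(Z)_B\|\le4\eta.\tag{13}$$

Combining the tests with (13) and (10), we get

$$\langle e,\Phi(x)\rangle_V\le6\eta,\qquad-\langle e,\Phi(\hat x)\rangle_V\le15\eta,\qquad\mathbb E\rho_V(Z,0)-\rho_V(q,0)\le10\eta.$$

Let $f(u)=\rho(u,\hat x)-c\rho(u,x)$. Let $Z'$ be $Z$ with its coordinates in $B$ replaced by those of $q$. Then $Z'$ and $\bar q$ differ only on $V$. Expanding the squares,

$$\begin{aligned}f(\bar q)-\mathbb Ef(Z')&=(c-1)\big(\mathbb E\rho_V(Z,0)-\rho_V(q,0)\big)+2\langle e,\,c\Phi(x)-\Phi(\hat x)\rangle_V\\&\le42c\eta.\end{aligned}$$

It remains to bound $\mathbb Ef(Z')$. By (13), $D_B(Z,\hat x)\le6\eta$ and $D_B(q,Z)\le2$. So $\rho_B(q,\hat x)\le\rho_B(q,Z)+33\eta$, and therefore

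$$\rho(Z',\hat x)\le\rho(Z,\hat x)+\rho(Z,Z')+33\eta.$$

Applying (2), then (5), then (13),

$$\begin{aligned}\mathbb Ef(Z')&\le\mathbb E\rho(Z,\hat x)+\gamma\,\mathbb E\rho_B(Z,x)-c\,\mathbb E\rho(Z,x)+33\eta\\&\le m^0(B)+35\eta\le39\eta.\end{aligned}$$

Thus $\rho(\bar q,\hat x)\le c\rho(\bar q,x)+81c\eta$ for every $x\in X_0$.

The original query is within $D$-distance $2\eta$ of $\bar q$, while $D(\bar q,\hat x)\le4$ and $D(\bar q,x)\le3$. Undoing the rounding therefore adds only $O(c\eta)$. Taking $x$ to be the nearest neighbor of the original query proves the guarantee.

### 5. Time and space

We have $|I|\le W^2/\tau=O(\eta^{-6}\log n)$. The integer multipliers $k_j$ that describe $\bar q_I$ satisfy $\sum|k_j|\le\sum|k_j|^p\le|I|/\eta^2$. So $\bar q_I$ has a signed unary code of $O(\eta^{-8}\log n)$ bits.

A history consists of at most $T$ such codes and at most $T$ choices among $n+2$ tests. There are $n^{\eta^{-O(1)}}$ histories, and each determines all the objects in steps 1–4.

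For each history we store $I$, $\hat x$, an encoder, and tables that map codes to the next history or to the decision to stop. The encoder's output has $\eta^{-O(1)}\log n$ bits, and $|\Sigma|=O(d/\eta^2)$. Lemma 2 and (12) now give the stated bounds. ∎

## Appendix D. Proof of Theorem 2

Rename $c+\epsilon/2$ as $c$. This does not increase the star number, and we must now achieve the factor $c+\epsilon/2$. We have $\gamma=O(c/\epsilon)$, and $s=O(n/\epsilon^2)$ by Proposition 1.

**The procedure `Step`.** We claim that, with probability at least $1-3\delta$, `Step`$(y,\xi)$ returns $y'$ with

$$\rho(q,y')\le(1+\xi)\big(c\rho(q,X)+\xi\rho(q,y)\big).\tag{14}$$

Let $t_0$ be as in Lemma 4. For each $y$, the stored scales $R$ are the powers of two that lie in

$$\big[\rho(y,x)/4,\ 128\rho(y,x)/(t_0\xi^2)\big]$$

for some data point $x\ne y$. For each scale, build $\lceil\log_2(1/\delta)\rceil$ independent copies of `Refine` with accuracy $\xi t_0/32$. At query time, use binary search to find the least stored scale $R\ge2\hat r/t_0$, and run its copies. If there is no such scale, return $y$.

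Put $r=\rho(q,y)$. If $c\rho(q,X)\ge(1-\xi)r$, then $y$ itself has distance at most $c\rho(q,X)+\xi r$.

Otherwise, a nearest neighbor $x$ of $q$ satisfies $\xi^2r/4\le\rho(y,x)\le4r$. By Lemma 4, the least power of two that is at least $2\hat r/t_0$ lies in $[r,32r/t_0]$, so it is a stored scale. By Proposition 2, some copy returns a point at distance at most $c\rho(q,X)+\xi r$.

In both cases the selection box gives (14).

**The outer loop.** Use independent structures for each call, and take $\delta$ to be a small constant divided by $\log n$. Then all calls, and the selection in step 3, succeed with probability at least $2/3$.

Suppose that every pivot has $\rho(q,y_i)>10^4c\rho(q,X)$. By (14), $D(q,y_i')\le D(q,y_i)/21$. Setting $t_i=D(y_i,y_i')/20$, we get

$$D(q,y_i')\le t_i,\qquad0<t_i\le\tfrac{22}{420}D(q,y_i).$$

For $i\ge1$, the pivot $y_i$ lies in $S_i$, so $D(q,y_i)\le3t_{i-1}$ and $t_i<t_{i-1}/6$. Every $x\in S_{i+1}$ then satisfies $D(x,y'_{i-1})\le3t_i+t_{i-1}\le2t_{i-1}$. Thus $S_{i+1}\subseteq S_i$, which also holds for $i=0$.

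Suppose $|S_{i+1}|>|S_i|/2$. Since $y_i'\in S_i$, the ball defining the pivot $y_i$ has radius at most $2t_i$. It also meets $S_{i+1}$, because both contain more than half of $S_i$. This gives $20t_i=D(y_i,y_i')\le4t_i$, which is impossible.

So the sets halve in each of the $\lfloor\log_2n\rfloor+1$ rounds. This contradicts $y_i'\in S_{i+1}$ in the last round.

Hence some pivot is $10^4c$-approximate, and the point $y$ in step 3 is $(2\cdot10^4c)$-approximate. By (14) with $\xi=\epsilon/(10^5c)$, the output is $(c+\epsilon/2)$-approximate.

**Cost.** There are $O(\log n\log\log n)$ calls to `Refine`, each taking time $s(2c/\epsilon)^{O(1)}\log n$. The other boxes and the binary searches fit within the same total. The number of stored copies of `Refine` is polynomial in $n$ and $c/\epsilon$, which gives the size bound. Each history requires $d$ programs of the form (4) and one of the form (5). ∎

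## Appendix E. Proof of Theorem 3

**Splitting a node.** A leaf stores its single point. At a node holding $S\subseteq X$ with $|S|\ge2$, let $z$ be a coordinate-wise median of $S$. The node stores a point of $S$ nearest to $z$.

With $\pi_x$ as in Lemma 1, let $m\ge0$ minimize $M=\|m\|_1$ subject to

$$\sum_j\min(\pi_x(j),m_j)\ge\frac1{4c}\qquad\text{for all }x\in S\setminus\{z\}.$$

Lemma 1 with $\eta=1/(4c)$, together with $\gamma\ge c+1$, gives $M\le96c^2s$. The feasible choice $m=\sum_x\pi_x$ gives $M\le|S|$.

Draw $N=\lceil32cM\ln(100n)\rceil$ indices $J_i$ with probabilities $m_j/M$. Let $\psi(a)=\operatorname{sign}(a)|a|^{p/2}$, and define

$$v(u)=\Big(\psi(u_{J_i}-z_{J_i})\sqrt{M/(Nm_{J_i})}\Big)_{i\le N}.$$

Send $u$ to a child according to the sign of $\langle g,v(u)\rangle$, where $g$ is a standard Gaussian vector. If $v(u)=0$, use a fair bit stored at the node.

Accept the split if both of the following hold, and resample otherwise:

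1. $\|v(x)\|^2\ge\rho(z,x)/(8c)$ for all $x\in S$;
2. each child receives at least $|S|/25$ points.

**The acceptance probability.** For $x\ne z$, the variables $\min(1,\pi_x(J_i)/m_{J_i})$ have mean at least $1/(4cM)$. By Chernoff's bound, condition 1 holds with probability at least $0.99$.

Assume it holds, and normalize each $v(x)$ to unit length. If $z\in S$, represent it by a unit vector in a new orthogonal direction. In each coordinate, at most half of these vectors are positive and at most half are negative. By Cauchy–Schwarz, their mean has squared norm at most $1/2$. So two independent uniform points of $S$ have expected cosine at most $1/2$.

A random hyperplane separates two vectors at angle $\vartheta$ with probability $\vartheta/\pi\ge(1-\cos\vartheta)/\pi$. If $f$ is the fraction of $S$ sent left, this gives $\mathbb E[2f(1-f)]\ge1/(2\pi)$.

Now $2f(1-f)$ is always at most $1/2$, and it is at most $0.08$ when condition 2 fails. So condition 2 holds with conditional probability at least $0.15$. A split is therefore accepted with probability at least $1/8$, and the tree has depth at most $25\ln n$.

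**Following a query.** Let $x$ be a nearest neighbor of $q$, and put $r=D(q,x)$ and $A=1600\sqrt c/\kappa$. Consider a node reached by both $q$ and $x$.

If $D(z,x)\le Ar$, the stored point is within $D$-distance $(1+2A)r$ of $q$. Call such a point *good*.

Otherwise, we bound the chance that $q$ and $x$ are separated. Since $|\psi(a)-\psi(b)|^2\le2|a-b|^p$, we have $\mathbb E\|v(q)-v(x)\|\le\sqrt2\,r$. Given the indices, the separation probability is at most $\|v(q)-v(x)\|/\|v(x)\|$. Conditional on acceptance, it is therefore at most

$$8\cdot\frac{\sqrt2\,r\sqrt{8c}}{D(z,x)}\le\frac\kappa{50}.$$

So the path of $q$ contains a good point with probability at least $(1-\kappa/50)^{25\ln n}\ge n^{-\kappa}$. With $\lceil2n^\kappa\rceil$ independent trees, the probability that no path does is at most $e^{-2}$.

**Choosing the answer.** Store a distance box for every data point, with $\xi=1/2$ and $\delta=1/(10n)$. Among the points on the paths, return the point $y$ with the least estimate.

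With probability at least $1-e^{-2}-1/10>2/3$, a good point is present and all the boxes succeed. By Lemma 4, either $\rho(q,y)\le2c\rho(q,X)$, or

$$\tfrac12t_0\,\rho(q,y)\le8(1+2A)^2\rho(q,X),\qquad t_0=\frac1{256c^2}.$$

In both cases $y$ is $O(c^3/\kappa^2)$-approximate.

**Cost.** Since $M\le|S|$, each tree takes space $O(cn\log^2n)$. Since $\gamma\le c+2$, the distance boxes take space $c^{O(1)}sn\log n$ in total. A query visits $O(n^\kappa\log n)$ nodes and spends time $c^{O(1)}s\log n$ at each. ∎
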